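# When Is Stackelberg Regret Sublinear in Strategy-Aware Contextual Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

People who are assessed by an algorithm can often change what it sees. Harris, Podimata and Wu modeled this as a contextual bandit whose agents move their contexts by up to $\delta$. With three actions, they found that the reward available against truthful agents can be out of reach. They proposed two ways forward: compete with the best policy against strategic agents (*Stackelberg regret*), or restrict attention to populations that admit a perfect policy. We determine exactly when each one works. For i.i.d. agents in dimension $d$ with strict preferences over $n\ge2$ actions, sublinear Stackelberg regret is achievable **if and only if $(n-2)(d-1)\le 1$**. If a perfect policy is promised, sublinear regret is achievable if and only if $n=2$ or $d\le2$. In all other cases the minimax regret per round is asymptotically $\Theta(\delta/\sqrt d)$. A new recursive quantizer yields policies that come within a factor $d^{\epsilon}$ of this rate and can be evaluated in polynomial time.

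## 1 Introduction

A lender with several loan products should expect applicants to adjust their records to obtain the one they like best. Harris, Podimata and Wu [1] study this problem with rewards that are linear in each agent's private type. With two actions, a shifted hyperplane treats every type correctly, so only the rewards must be learned. With three, they exhibit a population on which every linear policy errs. They ask whether learning is possible when this obstruction is absent, and whether low Stackelberg regret is possible when it is present.

Both questions involve a difficulty that two actions hide: the best policy now depends on the *population*, even if the rewards are known. We answer both for all $n$ and $d$.

Call an action *premium* if agents strictly prefer it to at least two others, and let $\kappa$ count the premium actions. Strict preferences give $\kappa=n-2$, and the example of [1] has $\kappa=1$ and $d=2$.

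**Theorem 1.1.** *The following hold in the model of Section 3.*

1. *Sublinear Stackelberg regret is achievable if and only if $\kappa(d-1)\le1$.*
2. *On instances that admit a perfect policy, sublinear strategic regret is achievable if and only if $\kappa=0$ or $d\le2$.*
3. *In every negative case of (1) and (2), the minimax regret lies between*
$$\frac{\delta T}{1000\sqrt d}\qquad\text{and}\qquad\frac{102\,\delta T}{\sqrt d}+O\big(n(dT)^{2/3}\big).$$
4. *For each fixed $\epsilon>0$, the upper bound holds with leading term $O_\epsilon(\delta T d^{-1/2+\epsilon})$ using policies of polynomial size and evaluation time.*

Our proof has three main components: (1) a planar covering lemma that replaces an arbitrary policy by a simple one, which makes the setting of [1]'s counterexample the only nontrivial learnable case; (2) two constructions showing that one more dimension, or one more premium action, destroys learnability; and (3) an efficiently searchable random set whose distance from any given point is far more concentrated than the distance to a grid.

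## 2 Related Work

**Strategic bandits.** The model is from [1], whose authors later improved the two-action guarantees [2]. The closest work is by Harris, Agarwal, Podimata and Wu [3]. They prove that a condition called *separation of types* characterizes the existence of a perfect policy. For three or more actions they learn one under a reward-gap assumption, and give evidence that such an assumption is needed. Theorem 5.2 shows that existence alone is insufficient for every algorithm when $d\ge3$. Theorem 4.5 shows that it suffices when $d=2$.

**Strategic learning.** Following Hardt et al. [4], Stackelberg regret has been studied for linear classifiers [5, 6], and learnability for prescribed hypothesis classes [7, 8]. Limits on the regions that nonlinear classifiers can induce appear in [9]. We compete with all policies, but the correct action is determined by linear functions of the type. The richness of the policy class therefore does not by itself decide learnability.

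**Techniques.** Lemma 5.1 is the usual no-free-lunch subsampling argument, and Lemma 5.4 is a version of a classical volume inequality in the spirit of Kneser [10]. That a designer may benefit from requiring agents to misreport is known in mechanism design [11, 12]. Poisson coverings and randomly shifted grids are standard. The recursion in Theorem 6.3 is that of the hierarchical lattices of Derrida and Griffiths [13], with branching numbers tuned at each level.

## 3 Model and Preliminaries

In each round $t\in[T]$, the decision maker publishes a Borel policy $\pi_t:\mathbb R^d\to\mathcal A=\{1,\dots,n\}$. An agent arrives with a private type $x_t$, drawn independently from an unknown distribution $\mu$ on $\mathcal X=[-1,1]^d$, and presents a context $x_t'\in\mathbb R^d$. The decision maker sees $x'_t$, plays $a_t=\pi_t(x'_t)$, and observes the reward of that action only. We write $B(x,r)$ for the closed Euclidean ball.

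**Assumption 3.1** (Rewards). *The reward is $\langle\theta_{a_t},x_t\rangle$ plus independent zero-mean 1-sub-Gaussian noise. The unknown vectors satisfy $\|\theta_a\|\le1$, and $|\langle\theta_a,x\rangle|\le1$ on the support of $\mu$.*

**Assumption 3.2** (Agents). *Agents share a known budget $\delta\in(0,1/4]$ and a known ranking of the actions, with ties only among the least preferred ones. An agent of type $x$ presents a context in $B(x,\delta)$ whose action she ranks highest. She does not move unless she strictly gains.*

The action $\pi[x]$ that type $x$ obtains is then well defined. The *gap*
$$\Delta_a(x)=\max_b\langle\theta_b-\theta_a,x\rangle$$
is 2-Lipschitz in $x$. A policy is *perfect* if $\Delta_{\pi[x]}(x)=0$ for $\mu$-almost every $x$.

**Definition 3.3** (Regret). *Let $\mathrm{OPT}(\mu)=\sup_\pi\mathbb E_{x\sim\mu}\langle\theta_{\pi[x]},x\rangle$. The Stackelberg regret and the strategic regret are, respectively,*
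$$T\cdot\mathrm{OPT}(\mu)-\mathbb E\sum_t\langle\theta_{a_t},x_t\rangle\qquad\text{and}\qquad\mathbb E\sum_t\Delta_{a_t}(x_t).$$

The first is at most the second, and they coincide when a perfect policy exists. "Sublinear" means $o(T)$ uniformly over the admissible $\theta$ and $\mu$.

Non-premium actions are called *base* actions. Either they are all tied, or there are exactly two, with $b$ preferred to $a$. In both cases a *base rule* gives every type its highest-reward base action. In the first case it maximizes reward at the presented context. In the second, following [1], it assigns $b$ exactly when $\langle\theta_b-\theta_a,x'\rangle>\delta\|\theta_b-\theta_a\|$.

**Definition 3.4** (Station policy). *A station policy agrees with the base rule except at finitely many points, called stations, each labeled with a premium action.*

Under a station policy, a type receives her favorite label among the stations within distance $\delta$. If there is none, she receives the best base action.

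## 4 Sublinear Stackelberg regret in the plane

Nobody moves under a constant policy, so the rewards are easy to estimate. Proofs of the two lemmas in this section are in Appendix A.

**Lemma 4.1.** *Playing each action for $N$ rounds gives estimates with $\|\hat\theta_a\|\le1$ such that, for a fresh $x\sim\mu$,*
$$\mathbb E\max_a|\langle\hat\theta_a-\theta_a,x\rangle|\le 2nd/\sqrt N.$$

Acting as though $\hat\theta$ were correct therefore adds at most $4nd/\sqrt N$ to the regret per round.

**Proposition 4.2.** *If $\kappa=0$ or $d=1$, strategic regret $O(n(dT)^{2/3})$ is achievable.*

*Proof.* If $\kappa=0$, the base rule is perfect. If $d=1$, only the actions with the largest and smallest $\theta_a$ matter, and the same rule applied to this pair is perfect. Use Lemma 4.1 with $N=\lceil(dT)^{2/3}\rceil$. ∎

Otherwise the population matters. The types that can reach a given action form a union of $\delta$-balls, and such unions have infinite VC dimension already in the plane. However, a planar union can be simplified near any point while adding new points *only near that point*.

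**Lemma 4.3** (Local covering). *Let $A\subset\mathbb R^2$ be compact, $S=A+B(0,\delta)$, and $0<r\le\delta/20$. For every $o\in\mathbb R^2$ there is a union $U$ of at most 72 disks of radius $\delta$ with*
$$S\cap B(o,r)\ \subseteq\ U\ \subseteq\ S\cup B(o,10r).$$

**Proposition 4.4.** *Let $d=2$ and $r\le\delta/20$. Suppose that $\kappa=1$ or that a perfect policy exists. Then some station policy with at most $M=O(n/r^2)$ stations has expected reward at least $\mathrm{OPT}(\mu)-23r$.*

*Proof.* Fix a policy $\pi$. For premium $a$, put $S_a=\pi^{-1}(a)+B(0,\delta)$. At the cost of ignoring types of arbitrarily small total mass, we may replace $\pi^{-1}(a)$ by a compact subset. Indeed, the Jankov–von Neumann theorem selects $\mu$-measurably a point of $\pi^{-1}(a)\cap B(x,\delta)$ for each $x\in S_a$, and the law of this point is inner regular. Cover $\mathcal X$ by $O(r^{-2})$ disks $B(o,r)$.

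*Case 1: there is one premium action $a$.* Let $g(x)$ be its reward minus the best base reward, a 2-Lipschitz function. Under $\pi$, type $x$ yields at most the best base reward plus $g(x)\mathbf 1_{S_a}(x)$.

Apply Lemma 4.3 to $S_a$ at each $o$ with $g(o)\ge20r$. Place stations at the centers of the resulting disks, and let $S'$ be the union of these disks. Then $g\ge0$ on $S'\setminus S_a$, and $g<22r$ on $(S_a\setminus S')\cap\mathcal X$. Hence
$$g\mathbf 1_{S'}\ge g\mathbf 1_{S_a}-22r\quad\text{on }\mathcal X.$$
Now take $\pi$ nearly optimal.

*Case 2: $\pi$ is perfect.* For each premium $a$, apply Lemma 4.3 to $S_a$ at each $o$ with $\Delta_a(o)\le2r$, and label the centers $a$.

Consider a type $x$ for which $\pi[x]$ is optimal. If $\pi[x]$ is premium, she can reach a station with that label. So either she still receives an optimal action, or she receives a premium action $b$ that she prefers to $\pi[x]$. In the latter case $x\notin S_b$. Thus $x\in B(o,10r)$ for some $o$ with $\Delta_b(o)\le2r$, which gives $\Delta_b(x)\le22r$. ∎

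---

**ALGORITHM 1:** Explore, then place stations

1. Set $r=T^{-1/5}$ and $N=\lceil T^{4/5}\rceil$, and take $M$ from Proposition 4.4.
2. Compute $\hat\theta$ by Lemma 4.1. Then play a constant policy for $N$ further rounds and record the types.
3. Treating $\hat\theta$ as correct, find the policy with at most $M$ stations that earns the most on the recorded types. Play it in all remaining rounds.

---

**Theorem 4.5.** *Let $d=2$, and suppose that $\kappa=1$ or that a perfect policy exists. For $T\ge(20/\delta)^5$, Algorithm 1 has Stackelberg regret $\tilde O(nT^{4/5})$.*

*Proof.* Disks cut out $O(N^3)$ subsets of $N$ points. So the policies in step 3 induce $(O(nN^3))^M$ reward vectors on a sample. By symmetrization and Massart's lemma, the expected largest deviation of empirical from true means is $O(\sqrt{M\log(nN)/N})$. With Lemma 4.1 and Proposition 4.4, the regret is
$$O(nN)+T\cdot O\Big(r+\frac n{\sqrt N}+\sqrt{\frac{M\log(nN)}N}\Big)=\tilde O(nT^{4/5}).\qquad∎$$

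## 5 $\Omega(T)$ Stackelberg regret in all other cases

The bounds in this section hold even if $\theta$ is known and each true type is revealed after its round. The hard populations are large samples from a fixed distribution.

**Lemma 5.1.** *Let $P_M$ be the empirical distribution of $M$ independent draws from $P$. Averaged over $P_M$, the Stackelberg regret of any algorithm on the population $P_M$ is at least*
$$T\big(\mathbb E\,\mathrm{OPT}(P_M)-\mathrm{OPT}(P)\big)-T^3/M.$$

*Proof.* Generate the agents by drawing $T$ indices from $[M]$. An index repeats with probability at most $T^2/(2M)$. Given no repetition, the types are i.i.d. from $P$, so each round earns at most $\mathrm{OPT}(P)$ in expectation. Mean rewards lie in $[-1,1]$. ∎

**Theorem 5.2.** *Let $d\ge3$ and $\kappa\ge1$. For every algorithm and every $T$, there is an instance with a perfect policy on which the regret is at least $\delta T/(250\sqrt d)$.*

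*Proof Sketch.* We put a deserving type and two undeserving types on a circle of radius $\delta$, with one more undeserving type below them, and append reward-irrelevant coordinates. A policy that knows the population can touch each deserving agent with her own ball. Without that knowledge, a policy must cover deserving types in bulk, and a volume argument shows that it then covers undeserving ones too.

*Proof.* Write $x=(y,z)\in\mathbb R^2\times\mathbb R^k$, where $k=d-2$. Rewards depend only on $y$, through the vectors of [1] scaled by one half. The agents' favorite action $\top$ has vector $(0,\frac12)$. Two base actions have vectors $(\pm\frac12,\frac14)$, and every other action copies one of these two. The advantage of $\top$ over the best other action is $g(y)=y_2/4-|y_1|/2$.

Let $h=\delta/(6\sqrt d)$ and $s=\delta-\sqrt{\delta^2-h^2}\le h^2/\delta$. Define
$$p=(0,h),\qquad q_\pm=(\pm h,h+s),\qquad q_0=(0,-h).$$
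Then $g(p)=h/4$, and $g\le-h/8$ at each of the three points $q$. Under $P$, let $y$ be uniform on these four points, and let $z$ independently have the uniform law $\nu$ on $[-1,1]^k$.

*Almost surely, $P_M$ admits a perfect policy.* The point $o=(0,h+\delta)$ is at distance exactly $\delta$ from $p,q_+,q_-$, and farther from $q_0$. For each sampled type $(p,z)$, place a $\top$-station at $(o,z)$. The sampled values of $z$ are distinct, so no other sampled type reaches it. It follows that
$$\mathbb E\,\mathrm{OPT}(P_M)-\mathrm{OPT}(P)=\inf_\pi\mathbb E_P\,\Delta_{\pi[x]}(x).$$

*Every policy has a large gap under $P$.* Put $\alpha=1-3h^2/\delta^2$. We use two lemmas, proved in Appendix B.

**Lemma 5.3.** *If $\|c-p\|\le\delta$, then some $q\in\{q_+,q_-,q_0\}$ satisfies*
$$\delta^2-\|c-q\|^2\ge\alpha\,(\delta^2-\|c-p\|^2).$$

**Lemma 5.4.** *Let $W\subseteq\mathbb R^k$ be a union of open balls with radii at most 1. Let $W_\alpha$ be the union of the concentric balls with radii multiplied by $\alpha$. Then $\nu(W\setminus W_\alpha)\le2k(1-\alpha)$.*

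Fix $\pi$. Let $Z_p$ be the set of $z$ for which $(p,z)$ obtains $\top$. Let $Z_q$ be the set of $z$ for which some $(q,z)$ does.

Each $\top$-context $(c,w)$ with $\|c-p\|\le\delta$ contributes to $Z_p$ the ball $B(w,R)$, where $R^2=\delta^2-\|c-p\|^2$. By Lemma 5.3, $B(w,\sqrt\alpha R)\subseteq Z_q$, including when $R=0$. Let $W$ be the union of the open balls with centers $w$ and radii $R/\sqrt\alpha$. Then $Z_p\setminus Z_q\subseteq W\setminus W_\alpha$, so
$$\nu(Z_p\setminus Z_q)\le6kh^2/\delta^2\le1/6.$$

For every other $z$, one of the four types has gap at least $h/8$. The expected gap is thus at least
$$\frac56\cdot\frac14\cdot\frac h8>\frac{\delta}{231\sqrt d}.$$
Apply Lemma 5.1 with $M$ large. ∎

It remains to treat the plane with two premium actions. Here the boundary of one action's region creates fine detail that the other can exploit.

**Theorem 5.5.** *Let $d=2$ and $\kappa\ge2$. For every algorithm and every $T$, some instance has Stackelberg regret at least $\delta T/1000$.*

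*Proof.* Measure lengths and rewards in units of $\delta$. The agents' favorite action $\top$ has vector $(\frac12,0)$, and their second favorite $\mathsf m$ has vector $(0,\frac1{10})$. Two base actions have vectors $(\pm1,0)$, and every other action copies one of these two.

Let $o=(0,2)$, $u_\phi=(\cos\phi,\sin\phi)$ and $0<\eta\le1/100$. The table defines $P$ and a target action for each type. In the last two rows, $\phi$ is uniform on $[0,1/2]$.

| Types | Location | Mass | Target |
|---|---|---|---|
| center | $o$ | 0.14 | $\mathsf m$ |
| six pins | $o+(1+\eta)u_{j\pi/3}$ | 0.14 each | best base action |
| inner | $o+(1-5\eta)u_\phi$ | 0.01 | $\top$ |
| outer | $o+(1+\eta)u_\phi$ | 0.01 | best base action |

At the center, $\mathsf m$ earns $0.2$ and every other action earns $0$. At a pin, the best base action beats both $\mathsf m$ and $\top$ by at least $0.19$. At inner and outer types, the best base action earns $x_1\in[0.8,1.01]$, while $\top$ earns $x_1/2$ and $\mathsf m$ earns at most $0.25$. So the target is optimal except at inner types. Let $V$ be the expected reward of the targets under $P$.

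*The targets can be implemented on $P_M$.* Place an $\mathsf m$-station at $o$. For each sampled inner type with angle $\phi$, place a $\top$-station at $o+(2-5\eta)u_\phi$. That type reaches it, and the center does not.

Almost surely, every pin and every sampled outer type has an angle $\phi'\ne\phi$. As $\eta\to0$, its distance to this station tends to $\|2u_\phi-u_{\phi'}\|>1$. So for fixed $M$ all targets are met with probability tending to 1, and $\mathbb E\,\mathrm{OPT}(P_M)\ge V-o(1)$.

*Under $P$, every policy earns at most $V-0.0015$.* If the center does not obtain $\mathsf m$, or a pin obtains $\mathsf m$ or $\top$, the policy falls short of $V$ by at least $0.14\cdot0.19-0.01\cdot0.51>0.02$. Assume neither happens.

Let $c$ be a context labeled $\mathsf m$ or $\top$, and let $\rho=\|c-o\|$. Seen from $o$, some pin lies within $30^\circ$ of $c$. That pin cannot reach $c$, so
$$1<\rho^2-\sqrt3\rho(1+\eta)+(1+\eta)^2.$$
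Thus $\rho(\sqrt3-\rho)<3\eta$, which forces $\rho<5\eta$ or $\rho>3/2$.

The center obtains $\mathsf m$. Hence some $\mathsf m$-context has $\rho<5\eta$, and every $\top$-context has $\rho>3/2$. The first fact implies that every inner type obtains $\mathsf m$ or $\top$. So no type earns more than its target.

Suppose the inner type at angle $\phi$ reaches a $\top$-context $c$. The values $t$ with $o+tu_\phi\in B(c,1)$ form an interval $[t_1,t_2]$, where $0<t_1\le1$ and $t_1t_2=\rho^2-1>5/4$. So $t_2>5/4$, and the outer type at angle $\phi$ also obtains $\top$.

For each $\phi$, therefore, either the inner type obtains $\mathsf m$ or the outer type obtains $\top$. Either outcome costs at least $0.15$ relative to the target, which proves the claim. Apply Lemma 5.1, choosing first $M$ large and then $\eta$ small. ∎

## 6 Matching the lower bound with efficient policies

The matching policy ignores the population. It makes each agent spend nearly all her budget traveling toward a random set, and reads her type from where she stops.

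**Definition 6.1** (Sharp code). *A random nonempty closed set $C\subseteq\mathbb R^d$ is $K$-sharp if, for every $x$, the variable $D=\operatorname{dist}(x,C)^2$ satisfies*
$$\mathbb P(D\le1)\ge\tfrac12,\qquad\mathbb P(D\le1-t)\le2e^{-Kt}\quad(t\ge0).$$

Given such a code, let $\sigma=2\delta/\sqrt K$ and $L=\max\{1,\lceil\log_2(2\sqrt d/\sigma)\rceil\}$. Publish independent copies $C_1,\dots,C_L$ of $2\delta C$ together with the following policy.

---

**ALGORITHM 2:** Reflection policy at context $y$

1. Find the least $j$ with $\operatorname{dist}(y,C_j)\le\delta$. Take a nearest point $c\in C_j$, and set $\hat x=2y-c$.
2. Among the actions with $\Delta_a(\hat x)\le3j\sigma$, select one that agents rank lowest.
3. If no $j$ exists, or the selected action is least preferred overall, assign the least preferred action with the highest reward at $y$. Otherwise assign the selected action.

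---

**Proposition 6.2.** *For any vectors $\theta_a$ in the unit ball and any $x\in\mathcal X$, Algorithm 2 satisfies $\mathbb E\,\Delta_{\pi[x]}(x)\le72\delta/\sqrt K$.*

The proof is in Appendix C.1. A Poisson process with one expected point per unit ball is $(d/2)$-sharp, since $\mathbb P(D\le1)=1-e^{-1}$ and $\mathbb P(D\le1-t)\le(1-t)_+^{d/2}$. However, it has exponentially many relevant points. A randomly shifted grid is easy to search, but its squared distance is a sum of $d$ independent terms, which limits $K$ to order $\sqrt d$. The next theorem nearly removes this tradeoff.

**Theorem 6.3.** *For each $\epsilon\in(0,1/8]$ there is $c_\epsilon>0$ such that every $\mathbb R^d$ has a $c_\epsilon d^{1-4\epsilon}$-sharp code with the following property. Sampling the code, and finding an exact nearest point in it, take $d^{O(\epsilon^{-1}\log(1/\epsilon))}$ arithmetic operations and uniform random draws. The procedures use $O(\log d)$ hard-wired constants that depend only on $d$ and $\epsilon$.*

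*Proof.* Call a random variable $X$ *$(m,\lambda)$-tight* if $\mathbb P(X\le m)\ge1/2$ and $\mathbb P(X\le m-t)\le2e^{-\lambda t}$ for all $t\ge0$. A code whose squared distances are $(m,\lambda)$-tight becomes $m\lambda$-sharp after rescaling.

Products of codes add squared distances, and unions take their minimum. The next lemma, proved in Appendix C.2, says that a bounded union almost cancels the extra fluctuation created by a product. Put $u=(2/\epsilon)\log(32/\epsilon)$.

**Lemma 6.4.** *Let $X_1,X_2$ be independent and $(m,\lambda)$-tight. There are an integer $b\le8e^u$ and a number $m'\ge2m-u/\lambda$ such that the minimum of $b$ independent copies of $X_1+X_2$ is $(m',(1-\epsilon)\lambda)$-tight.*

Let $d_0=\lceil(6u/\epsilon)^2\rceil$, and let $C^{(0)}$ be a uniform shift of $\mathbb Z^{d_0}$. Its squared distance from any point is a sum of $d_0$ independent variables in $[0,1/4]$ with mean $1/12$. By Hoeffding's inequality and lemma, this sum is $(m_0,\lambda_0)$-tight for
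$$m_0=d_0/12+\sqrt{d_0}/4,\qquad\lambda_0=1/\sqrt{d_0}.$$
Thus $K_0=m_0\lambda_0\ge u/(2\epsilon)\ge1$.

Define $C^{(k+1)}$ as the union of $b_k$ independent sets, each a product of two independent copies of $C^{(k)}$. Here $b_k$ is given by Lemma 6.4. By induction, the law of the squared distance does not depend on the query point, so one choice of $b_k$ serves all points. The products $K_k=m_k\lambda_k$ satisfy, inductively,
$$K_{k+1}\ge(1-\epsilon)(2K_k-u)\ge2(1-\epsilon)^2K_k\ge2^{1-4\epsilon}K_k.$$

If $d\ge d_0$, take the largest $k$ with $2^kd_0\le d$, and use $C^{(k)}\times\mathbb R^{d-2^kd_0}$. After rescaling, its sharpness is at least $\frac12(d/d_0)^{1-4\epsilon}$. If $d<d_0$, the code $\mathbb R^d$ is $\frac12$-sharp, which suffices.

Sampling or searching $C^{(k+1)}$ makes $2b_k$ calls at level $k$. The total cost is $O(d(8e^u)^k)=d^{O(u)}$. ∎

*Proof of Theorem 1.1.* Estimate $\theta$ by Lemma 4.1 with $N=\lceil(dT)^{2/3}\rceil$, and then play Algorithm 2 with $\hat\theta$. The types are independent of the codes, so the strategic regret is at most
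$$72\delta T/\sqrt K+O\big(n(dT)^{2/3}\big).$$
The Poisson code gives the upper bound in (3), and Theorem 6.3 gives (4). The remaining claims follow from Proposition 4.2 and Theorems 4.5, 5.2 and 5.5. ∎

## 7 Conclusions and future research

With premium actions in dimension three or more, neither the Stackelberg benchmark nor the promise of a perfect policy improves the worst-case regret rate by more than a constant factor. In the plane, the promise always restores learnability, while the weaker benchmark does so only with a single premium action.

Several questions remain. We do not know the optimal exponent in the planar case, and $4/5$ is probably not it. We also do not know whether the factor $d^\epsilon$ can be removed in polynomial time. Finally, Algorithm 2 needs an accurately known common budget and makes deserving agents spend it. It would be useful to know how much of its guarantee survives when that effort is itself counted as a cost.

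## A Proofs from Section 4

### A.1 Proof of Lemma 4.1

Fix an action with samples $(x_i,r_i)_{i\le N}$. Put $\Sigma=dI+\sum_ix_ix_i^\top$ and $\tilde\theta=\Sigma^{-1}\sum_ir_ix_i$. Let $\hat\theta$ be the projection of $\tilde\theta$ onto the unit ball in the $\Sigma$-norm. Given the types, the squared bias and the variance of $\tilde\theta$ in this norm are each at most $d$. Hence $\mathbb E\|\hat\theta-\theta\|_\Sigma^2\le2d$.

A fresh type satisfies $x^\top\Sigma^{-1}x\le1$. The Sherman–Morrison formula and exchangeability then give
$$\mathbb E\,x^\top\Sigma^{-1}x\le2\,\mathbb E\,x^\top(\Sigma+xx^\top)^{-1}x\le\frac{2d}{N+1}.$$
Apply Cauchy–Schwarz and sum over the actions. ∎

### A.2 Proof of Lemma 4.3

Take $\delta=1$ and $o=0$. If one disk centered in $A$ contains $B(0,r)$, use that disk. Otherwise, every $c\in A$ whose disk meets $B(0,r)$ satisfies $|\|c\|-1|\le r$. Divide these centers among 36 closed sectors of angle $10^\circ$. We find two disks for each nonempty sector.

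Rotate the sector to point downward, so its centers have $|c_1|\le0.1$ and $c_2\le-0.9$. The upper boundary of $B(c,1)$ is the graph of
$$f_c(s)=c_2+\sqrt{1-(s-c_1)^2}.$$
Call $c$ *active* if it maximizes $f_c(s)$ within the sector for some $|s|\le r$. The active centers form a compact set, and their disks cover the same part of $B(0,r)$ as all the sector's disks.

Let $c,c'$ be active with $w=c'_1-c_1\ge0$. By continuity, $f_{c'}-f_c$ vanishes somewhere in $[-r,r]$. Its derivative is $\psi(s-c_1)-\psi(s-c'_1)$, where $\psi(v)=v/\sqrt{1-v^2}$. We have $\psi'\ge1$ everywhere and $\psi'\le2$ on $[-\frac12,\frac12]$. So, on the common domain,
$$|f_{c'}-f_c|\le4rw\ \text{ for }|s|\le r,\tag{1}$$
$$f_{c'}-f_c\ge4rw\ \text{ for }s\ge5r,\qquad f_c-f_{c'}\ge4rw\ \text{ for }s\le-5r.\tag{2}$$

Let $a$ and $b$ be the leftmost and rightmost active centers. Let $c$ be the rightmost active center with $c_1\le(a_1+b_1)/2$. Raise its disk by $\tau=4r(c_1-a_1)\le r$, and call the result $U_0$. By (1), $U_0$ contains the part of $B(0,r)$ covered by any active center in the left half. The mirror construction handles the right half.

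It remains to show that $U_0\subseteq S\cup B(0,10r)$. Let $x\in U_0\setminus S$. Then $\tau>0$, so $a_1<c_1<b_1$, and
$$f_c(x_1)<x_2\le f_c(x_1)+\tau.$$

Suppose $x_1\ge5r$. The circles about $b$ and $c$ meet at a point $z$ on both upper halves with $|z_1|\le r$. Their only other common point is $b+c-z$, which lies strictly lower than $c$. So the graph of $f_c$ enters $B(b,1)$ at $z$ and stays there. In particular, $(x_1,f_c(x_1))\in B(b,1)$.

By (2) and $b_1-c_1\ge c_1-a_1$, we also have $x_2\le f_b(x_1)$. Convexity gives $x\in B(b,1)\subseteq S$, a contradiction. The same argument with $a$ excludes $x_1\le-5r$.

Thus $|x_1|<5r$. The graph of $f_c$ passes through $B(0,r)$ and has slope at most 1 in absolute value on $[-5r,5r]$. Hence $|x_2|\le7r+\tau\le8r$, and $\|x\|<10r$. ∎

## B Proofs from Section 5

### B.1 Proof of Lemma 5.3

Put $v=c-p$ and $R^2=\delta^2-\|v\|^2$. If $v_2\le-h$, then $\|c-q_0\|\le\|c-p\|$ and we are done. So assume $v_2>-h$.

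Since $h^2+s^2=2\delta s$ and $h/s\ge6$,
$$\max_\pm\big(\delta^2-\|c-q_\pm\|^2\big)\ge R^2-2s\big(\delta-v_2-6|v_1|\big).$$

If $v_2\ge0$ or $|v_1|\ge h$, then $v_2+6|v_1|\ge\|v\|$. The subtracted term is then at most $2s(\delta-\|v\|)\le2sR^2/\delta$.

Otherwise $|v_1|,|v_2|<h\le\delta/6$, so $R^2\ge\frac{17}{18}\delta^2$. The subtracted term is then at most $2s(\delta+h)\le3sR^2/\delta$.

In both cases the claim follows from $s\le h^2/\delta$. ∎

### B.2 Proof of Lemma 5.4

First consider finitely many of the balls, $B_1,B_2,\dots$, with centers $c_i$ and nonincreasing radii. Let $H_i(x)=c_i+\alpha(x-c_i)$ and
$$E_i=\Big(B_i\setminus\bigcup_{j<i}B_j\Big)\cap[-\alpha,\alpha]^k.$$
The map $H_i$ moves points of $B_i$ by at most $1-\alpha$, so $H_i(E_i)\subseteq W_\alpha\cap[-1,1]^k$.

These images are disjoint. Suppose $H_i(x)=H_j(x')$ with $i<j$, $x\in E_i$ and $x'\in E_j$. Then
$$x'-c_i=\alpha(x-c_i)+(1-\alpha)(x'-c_j),$$
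which puts $x'$ in $B_i$, a contradiction.

Sum the volumes and take the supremum over finite subfamilies. This gives
$$\nu(W_\alpha)\ge\alpha^k\big(\nu(W)-(1-\alpha^k)\big)\ge\nu(W)-2k(1-\alpha).\qquad∎$$

## C Proofs from Section 6

### C.1 Proof of Proposition 6.2

Define $\rho_j\ge0$ by $\rho_j^2=(4\delta^2-\operatorname{dist}(x,C_j)^2)_+$. Suppose a context $y\in B(x,\delta)$ is decoded using $c\in C_j$. The parallelogram law gives
$$\|\hat x-x\|^2=2\|y-x\|^2+2\|y-c\|^2-\|x-c\|^2\le\rho_j^2.$$

Sharpness gives $\mathbb P(\rho_j\ge\sigma v)\le2e^{-v^2}$ for $v>0$. Hence $Y=\max_j(\rho_j-j\sigma)_+$ satisfies
$$\mathbb EY\le\sigma\sum_{j\ge1}\int_j^\infty2e^{-v^2}\,dv\le0.4\sigma.$$

Let $J$ be the least index with $\operatorname{dist}(x,C_J)\le2\delta$. It fails to exist with probability at most $2^{-L}$. Gaps are at most $2\sqrt d$, so this event contributes at most $\sigma$. Also $\mathbb E[J;\,J\text{ exists}]\le2$.

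Suppose $J$ exists, and let $c$ be a point of $C_J$ nearest to $x$. The agent can present $(x+c)/2$. No earlier code is within $\delta$ of this context, and $c$ is its unique nearest point in $C_J$. So it is decoded as $x$, and step 2 selects an action $a^\circ$ with $\Delta_{a^\circ}(x)\le3J\sigma$. The agent ranks $a=\pi[x]$ at least as high as $a^\circ$.

If $a$ is least preferred, then so is $a^\circ$, and the agent does not move. Step 3 gives $\Delta_a(x)\le\Delta_{a^\circ}(x)$. The same bound is trivial if $a=a^\circ$.

Otherwise she strictly prefers $a$ to $a^\circ$. She obtains $a$ through some index $j$ and decoded type $\hat x$, at which $a^\circ$ must have failed the test in step 2. Therefore
$$3j\sigma<\Delta_{a^\circ}(\hat x)\le3J\sigma+2(j\sigma+Y),$$
so $j\sigma<3J\sigma+2Y$. It follows that
$$\Delta_a(x)\le3j\sigma+2(j\sigma+Y)\le15J\sigma+12Y.$$

The total expectation is at most $(30+4.8+1)\sigma\le72\delta/\sqrt K$. ∎

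### C.2 Proof of Lemma 6.4

Rescale so that $\lambda=1$, and put $F(t)=\mathbb P(X_1+X_2\le2m-t)$ for $t\ge0$. Then $F(0)\ge1/4$. Each $m-X_i$ is stochastically dominated by $\log2$ plus a standard exponential variable, so
$$F(t)\le4(1+t)e^{-t}.$$

The function $F(t)e^{(1-\epsilon)t}$ is upper semicontinuous and tends to zero, so it has a maximizer $t^*$. Comparing with $t=0$,
$$\frac14\le F(t^*)e^{(1-\epsilon)t^*}\le4(1+t^*)e^{-\epsilon t^*}\le\frac8\epsilon e^{-\epsilon t^*/2}.$$
Hence $t^*\le u$ and $F(t^*)\ge e^{-u}/4$.

Take $m'=2m-t^*$ and $b=\lceil1/F(t^*)\rceil\le2/F(t^*)\le8e^u$. The minimum of $b$ copies is at most $m'$ with probability at least $1-e^{-1}$. By a union bound and the maximality of $t^*$, it is at most $m'-t$ with probability at most
$$bF(t^*+t)\le bF(t^*)e^{-(1-\epsilon)t}\le2e^{-(1-\epsilon)t}.\qquad∎$$
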